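# Structural Independence of the Modes of Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetrically structured matrix of term rank $k$ generically has $k$ simple nonzero eigenvalues. We determine how many of them the link weights can move independently. For every connected undirected network, with any pattern of self-loops, we prove that the non-leading coefficients of the characteristic polynomial that do not vanish identically are algebraically independent. Consequently, near generic weights, the only constraints on the nonzero eigenvalues of a connected non-bipartite network are $\sum_i\lambda_i^j=0$ for odd $j$ with $-h<j<g$. Here $g$ is the length of a shortest odd cycle, and $h\le g$ is a matching invariant computable in polynomial time. In particular, one self-loop frees all $k$ modes. For every connected network, we also determine the Galois group of the nonzero eigenvalues and the generic rank of every submatrix of their eigenvector matrix. This yields a graph-theoretic necessary and sufficient condition for steering a target set, at generic weights, through a prescribed set of nonzero modes.

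## I. Introduction

Structural systems theory infers properties of a network from its topology when the link weights are unknown [1]. Undirected networks need separate arguments, because the two directions of a link share one weight [2], [3]. Li, Chen, Pequito, Pappas and Preciado [3] characterized their structural target controllability through a description of the modes. They showed that a symmetrically structured matrix of term rank $k$ generically has $k$ simple nonzero eigenvalues, all controllable when every state is input-reachable.

Simple eigenvalues need not be independent. The spectrum of a bipartite network is symmetric about zero, and that of a loopless network sums to zero. A designer who wants to place the modes needs the full list of such constraints. A designer who wants to use only a few modes also needs to know which of them suffice to steer the targets.

The closest earlier work concerns inverse eigenvalue problems. When every diagonal entry is free, any $n$ distinct real eigenvalues can be realized on any graph with $n$ vertices [4], [5]. With prescribed zeros on the diagonal, solutions are known for special families, including loopless paths and complete bipartite graphs [6], and paths with a loop at one end [7]. Related constructions exist for skew-symmetric matrices [8] and weighted matching polynomials [9], whose spectra or roots are symmetric about zero. For connected graphs with free diagonal, generic eigenvectors have no zero entry [10], [11]. We are not aware of an earlier determination, for arbitrary symmetric patterns, of the dimension of the set of spectra or of the vanishing minors of the eigenvector matrix.

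We make three contributions for connected networks. First, we find the number of independent modes and all local constraints on them at generic weights. Second, we compute their Galois group. Third, we characterize the sets of nonzero modes through which given targets can generically be steered. Two ideas are borrowed. Computing a Jacobian at a decoupled matrix is the method of [5], and using a large Galois group to exclude vanishing eigenvector minors is due to Emmrich [12].

Section II fixes notation, and Section III states the problems. Section IV contains the results, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. Notation and Preliminaries

A *symmetrically structured matrix* $\bar A$ is described by an undirected graph $G$ on $n$ vertices, with loops allowed. Each edge $\{i,j\}$ carries an independent weight $a_{ij}=a_{ji}$, and all other entries are zero. We write $A$ for the matrix of these indeterminates, and $\tilde A$ for a real *realization*. A property is *generic* if it holds outside a proper algebraic variety of weights.

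The *term rank* of a pattern is the largest number of free entries in distinct rows and columns. That of $\bar A$ is denoted by $k=k(G)$. For a vertex set $\mathcal T$, the matrix $C_{\mathcal T}$ selects the rows in $\mathcal T$, and $\rho(\mathcal T)$ is the term rank of $C_{\mathcal T}\bar A$. By Hall's theorem, $\rho(\mathcal T)=|\mathcal T|$ if and only if every $S\subseteq\mathcal T$ has at least $|S|$ neighbors in $G$. A vertex with a loop is its own neighbor.

**Proposition 1** ([3, Lemmas 1–3]). *Generically, $\operatorname{rank}C_{\mathcal T}\tilde A=\rho(\mathcal T)$, and $\tilde A$ has exactly $k$ nonzero eigenvalues, all simple. If every state is reachable from an input of a structured input matrix $\bar B$, these $k$ modes are generically controllable.*

We write
$$\chi_G(z)=\det(zI-A)=z^n+c_1z^{n-1}+\dots+c_n=z^{n-k}p_G(z).$$
By Proposition 1, the roots of $p_G$ are nonzero and distinct. Let $\Gamma(G)$ be the Galois group of $p_G$ over the field $\mathbb K$ of rational functions of the weights with rational coefficients.

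A loop counts as an odd cycle of length one, so bipartite graphs have no loops. A *pair* is an edge that is not a loop. A *packing* is a family of vertex-disjoint pairs and odd cycles, and its *size* is the number of vertices it covers. We have
$$c_j\not\equiv0\iff G\text{ has a packing of size }j.\tag{1}$$
This follows from the expansion of the determinant [13]. Permutations with the same monomial differ by reversing cycles, so they have the same sign, and even cycles can be split into pairs.

For non-bipartite $G$, let $g$ be the length of a shortest odd cycle. Let $k_e$ and $k_o$ be the largest even and the largest odd size of a packing, the empty packing included. Then $k=\max\{k_e,k_o\}$, and we put
$$h=|k_e-k_o|.$$

A *leaf* is a loopless vertex with exactly one neighbor, called its *support*. A *tail* consists of a leaf and its support, when the support is loopless and has exactly one other neighbor.

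## III. Problem Statements

We consider the system $\dot x=\tilde Ax+\tilde Bu$. Let $d(G)$ be the dimension of the Zariski closure $Z(G)$ of the set of vectors $(c_1,\dots,c_n)$ obtained from complex weights. Equivalently, $d(G)$ is the generic rank of the Jacobian of the map from weights to coefficients. It is also the largest number of algebraically independent eigenvalues.

**Problem 1.** Determine $d(G)$, and find all constraints on the nonzero eigenvalues near a generic realization.

Let $J$ be a set of simple nonzero eigenvalues, and let $\Phi_J$ have corresponding eigenvectors as its columns.

**Definition 1.** A target set $\mathcal T$ is *steerable through $J$* if, for every $y\in\mathbb R^{|\mathcal T|}$, some input drives the state from the origin to a point $x\in\operatorname{im}\Phi_J$ with $C_{\mathcal T}x=y$.

**Problem 2.** Find a necessary and sufficient condition for $\mathcal T$ to be steerable through $J$ in a generic realization.

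Different components of $G$ have independent weights and, generically, disjoint nonzero spectra. It is therefore enough to treat connected graphs.

## IV. Main Results

We first establish the generic algebraic properties of the modes in Theorems 1 and 2. Theorems 3 and 4 then solve Problems 1 and 2.

### A. Generic Properties

The first two lemmas describe how $d$ grows with the graph.

**Lemma 1.** *If $H$ is a subgraph of $G$, then $d(H)\le d(G)$. The inequality is strict if some packing size occurs in $G$ but not in $H$.*

**Lemma 2.** *If $G$ is obtained by attaching a tail to a connected non-bipartite graph $H$, then $d(G)\ge d(H)+2$.*

These lemmas cannot be applied in an arbitrary order, since one new edge may create many packing sizes at once. The proof of the next theorem shows that a suitable order always exists.

**Theorem 1.** *Let $G$ be connected. The coefficients $c_j$ that are not identically zero are algebraically independent. More precisely:*

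1. *If $G$ is bipartite, they are $c_2,c_4,\dots,c_k$, and $d(G)=k/2$.*
2. *Otherwise they are $c_2,c_4,\dots,c_{k_e}$ and $c_g,c_{g+2},\dots,c_{k_o}$, and*
$$d(G)=k+1-\frac{g+h}{2}.$$

We next determine how far the modes can be told apart algebraically.

**Lemma 3.** *If $G$ is connected, has an edge, and is not a single pair without loops, then $p_G$ is irreducible over $\mathbb K$.*

**Theorem 2.** *Let $G$ be connected, with at least one edge.*

1. *If $G$ is not bipartite, then $\Gamma(G)$ is the symmetric group $S_k$.*
2. *If $G$ is bipartite, write the roots of $p_G$ as $\pm\sigma_1,\dots,\pm\sigma_{k/2}$. For $k<n$, the group $\Gamma(G)$ consists of all signed permutations of the $\sigma_i$. For $k=n$, it consists of those with an even number of sign changes.*

### B. Local Mode Assignment

In a bipartite network, Theorem 1 leaves the symmetry about zero as the only local constraint at generic weights. The non-bipartite case is as follows.

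**Theorem 3.** *Let $G$ be connected and non-bipartite. Let $\tilde A$ be a generic realization, with nonzero eigenvalues $\lambda=(\lambda_1,\dots,\lambda_k)$. Then*
$$\sum_{i=1}^k\lambda_i^{\,j}=0\qquad\text{for every odd }j\text{ with }-h<j<g.\tag{2}$$
*Conversely, every real solution of (2) sufficiently close to $\lambda$ is the nonzero spectrum of a realization close to $\tilde A$. Any $d(G)$ of the $\lambda_i$ can be moved to arbitrary sufficiently close values, and these locally determine the others.*

**Remark 1.** We always have $h\le g$. If a packing of size $k$ contains an odd cycle, replacing that cycle by pairs gives $h=1$. Otherwise, insert a shortest odd cycle and discard the at most $g$ pairs meeting it. This gives an odd packing of size at least $k-g$.

Thus one self-loop makes (2) empty. In a loopless network with a triangle, the constraints are $\sum\lambda_i=0$ and, exactly when $h=3$, also $\sum\lambda_i^{-1}=0$.

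**Remark 2.** The number $d(G)$ is computable in $O(n^3)$ time by standard methods. Breadth-first search gives $g$. For $k$ and $h$, match the rows of $zI-A$ to its columns, charging $0$ for a weight and $1$ for a diagonal $z$. The attainable costs are the numbers $n-j$, where $j$ is a packing size.

The residual digraph of a cheapest perfect matching has no negative cycle, and every other perfect matching differs from it by disjoint cycles of that digraph. Hence $h$ is the least odd cost of a cycle, or equivalently of a closed walk. Shortest paths on two copies of the digraph, recording parity, find this cost.

### C. Modal Target Controllability

**Theorem 4.** *Let $G$ be connected. In a generic realization, the following holds for every target set $\mathcal T$ and every set $J$ of nonzero eigenvalues.*

1. *If $G$ is not bipartite, then*
$$\operatorname{rank}C_{\mathcal T}\Phi_J=\min\{|J|,\rho(\mathcal T)\}.$$
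2. *If $G$ is bipartite, let $\mathcal T_1,\mathcal T_2$ be the parts of $\mathcal T$ on its two sides, and let $t$ be the number of distinct absolute values in $J$. Then*
$$\operatorname{rank}C_{\mathcal T}\Phi_J=\min\bigl\{|J|,\ \min\{t,\rho(\mathcal T_1)\}+\min\{t,\rho(\mathcal T_2)\}\bigr\}.$$

When $\bar B\ne0$, Proposition 1 shows that every point of $\operatorname{im}\Phi_J$ is generically reachable. Steerability is then equivalent to $\operatorname{rank}C_{\mathcal T}\Phi_J=|\mathcal T|$, which gives the following test.

**Corollary 1.** *Let $G$ be connected and $\bar B\neq0$. In a generic realization, $\mathcal T$ is steerable through a set $J$ of nonzero eigenvalues if and only if:*

1. *every $S\subseteq\mathcal T$ has at least $|S|$ neighbors in $G$;*
2. *$|J|\ge|\mathcal T|$;*
3. *when $G$ is bipartite, $t\ge\max\{|\mathcal T_1|,|\mathcal T_2|\}$.*

Condition 1) is the Hall condition of [3, Theorem 2], with input vertices no longer counted as neighbors. In a non-bipartite network satisfying it, any $|\mathcal T|$ nonzero modes suffice, for instance those closest to zero.

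## V. Illustrative Examples

The ten-state network in [3, Section V] is connected and has one loop, at $x_6$. Its term rank is $9$: the leaves $x_8$ and $x_{10}$ share a support, while the loop and the pairs $x_1x_2$, $x_3x_4$, $x_5x_7$, $x_8x_9$ form a packing. Generically, all nine nonzero eigenvalues can be moved independently. The targets $x_2,x_6,x_8$ have the distinct neighbors $x_1,x_6,x_9$, so they are steerable through any three nonzero modes.

Next, take odd numbers $h\le g$ with $g\ge3$, and attach leaves to $h$ consecutive vertices of a cycle of length $g$. Then $k_e=g+h$ and $k_o=g$, so the notation agrees with Section II, and every value allowed by Remark 1 occurs. For $g=h=3$ there are six weights and six nonzero eigenvalues, but only four degrees of freedom.

Theorem 1 needs connectivity. A loop and a disjoint pair give $(z-a)(z^2-b^2)$, which has three nonzero coefficients $c_j$ and two parameters.

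It also needs symmetry. Cut a directed cycle on $n=2^s-1$ vertices, where $s\geq 3$, into segments of $1,2,\dots,2^{s-1}$ vertices. Add a backward arc closing each segment into a cycle. This strongly connected network has characteristic polynomial
$$\prod_{i=0}^{s-1}\bigl(z^{2^i}-w_i\bigr)-w,$$
where $w_i$ and $w$ are the products of the weights around its cycles. All $n$ coefficients are nonzero, yet at most $1+\log_2(n+1)$ of them are independent.

## VI. Conclusions

For connected undirected networks, we have found the number of independent modes, their local constraints at generic weights, and their Galois group. We have also identified the sets of nonzero modes through which targets can generically be steered. The assignment result is local. The inequalities describing the whole set of real spectra of a given pattern remain to be determined.

## Appendix

### A. Proof of Lemma 1

Setting the weights outside $H$ to zero multiplies $\chi_H$ by a power of $z$. After padding coefficient vectors with zeros, we therefore have $Z(H)\subseteq Z(G)$.

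If a packing size occurs only in $G$, the inclusion is proper by (1). The variety $Z(G)$ is irreducible, being the closure of a polynomial image of an affine space. A proper subvariety therefore has smaller dimension. ∎

### B. Proof of Lemma 2

Let the tail be attached at $w$. Let $\alpha$ and $\beta$ be the squared weights of its leaf edge and its attaching edge. Then
$$\chi_G=(z^2-\alpha)\chi_H-\beta z\,\chi_{H-w}.$$
We may use $\alpha$ and $\beta$ as complex coordinates, since this does not change $Z(G)$.

Differentiate at $\beta=0$ and $\alpha=a^2$, with $a$ and the weights of $H$ generic. The image of the differential is
$$(z^2-a^2)V+\operatorname{span}\{\chi_H,\ z\chi_{H-w}\},$$
where $\dim V=d(H)$. The first summand vanishes at $z=\pm a$. The determinant of the values of the other two polynomials at these points is
$$-a\,\chi_H(a)\chi_H(-a)\bigl(f(a)+f(-a)\bigr),$$
where
$$f(z)=\frac{\chi_{H-w}(z)}{\chi_H(z)}=\sum_{j\ge0}[A_H^{\,j}]_{ww}\,z^{-j-1}.$$
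Since $H$ is connected and non-bipartite, it has a closed walk of odd length at $w$. Hence $f(z)+f(-z)\not\equiv0$, and the differential has rank $d(H)+2$. ∎

### C. Proof of Theorem 1

If $G$ is bipartite, only $c_2,c_4,\dots,c_k$ can be nonzero. Adding the pairs of a largest packing one at a time gives $d(G)\ge k/2$ by Lemma 1.

If $G$ is not bipartite, (1) shows that only the listed coefficients can be nonzero. Their number is
$$N(G)=\frac{k_e+k_o-g}{2}+1=k+1-\frac{g+h}{2}.$$
It suffices to prove $d(G)\ge N(G)$. This holds when $G$ is an odd cycle: add $(g-1)/2$ disjoint pairs one at a time, then complete the cycle, and apply Lemma 1.

Let $G$ be a connected non-bipartite counterexample with the fewest edges, and let $C$ be a shortest odd cycle. Every proper connected subgraph $H$ containing $C$ has the same $g$ and satisfies $d(H)=N(H)$. If $N(H)\ge N(G)-1$, Lemma 1 would give $d(G)\ge N(G)$. Hence every such $H$ satisfies
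$$k_e(H)+k_o(H)\le k_e(G)+k_o(G)-4.\tag{3}$$

Call a packing *optimal* if its size is $k_e$ or $k_o$. To *open* an odd cycle at a vertex $v$ is to replace it by pairs covering all its vertices except $v$.

**Step 1. Every optimal packing covers every leaf, and $G$ has no tail.**

Deleting a leaf lowers each of $k_e$ and $k_o$ by at most two. By (3) both decrease, which proves the first claim. In particular, no two leaves share a support.

Deleting a tail also lowers each by at most two, because at most one pair of a packing meets it. Lemma 2 would then give $d(G)\ge N(G)$.

Call an edge *extra* if it lies on some cycle, possibly a loop, but not on $C$. Inequality (3) applies to the deletion of any extra edge.

**Step 2. In every optimal odd packing, each extra edge lies on one of the packing's odd cycles.**

Deleting an edge lowers $k_e$ by at most two. Indeed, if an even packing uses the edge as a pair, discard that pair. If the edge lies on one of its odd cycles, open that cycle at an end of the edge, and open a second odd cycle, which exists by parity.

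By (3), deleting an extra edge must therefore lower $k_o$. So every optimal odd packing uses all extra edges.

Now consider any packing that uses all extra edges, and let $e$ be extra. If $e$ is a loop, it is an odd cycle of the packing. Otherwise $e$ has an end $v\notin C$, since a shortest odd cycle has no chord. A cycle through $e$ has a second edge at $v$, which is also extra. The packing uses both, so they lie on one of its odd cycles.

**Step 3. An optimal odd packing $F$ has exactly one odd cycle.**

This is clear if there is no extra edge. Otherwise, suppose that $F$ has several odd cycles. By opening two of them, we see that deleting any extra edge lowers $k_o$ by at most two. By (3), every optimal even packing then uses all extra edges.

Fix an optimal even packing $F'$ and an extra edge $e$. By the last paragraph of Step 2, $e$ lies on an odd cycle of each of $F$ and $F'$. In the larger of these packings, open that cycle at an end of $e$. The result has size $k-1$, so it is optimal, but it does not use $e$. This is a contradiction.

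**Step 4. The shape of $G$.**

Fix an optimal odd packing $F$, and let $D$ be its odd cycle. By Step 2, all cycles of $G$ lie in $C\cup D$. Let $K$ be the union of $C$, $D$ and, if they are disjoint, the path joining them. The rest of $G$ consists of trees attached to $K$.

If a vertex farthest from $K$ were at distance at least two, it would belong to a tail, since no two leaves share a support. Thus all vertices outside $K$ are leaves with supports in $K$. The packing $F$ pairs each leaf with its support, so no support lies on $D$. In particular $D\ne C$, since otherwise $G=C$.

We claim that there is a nonempty family of paths in $K$ such that:

- each starts on $D$, has no interior vertex on $D$, and contains a support;
- each vertex of $K-D$ lies on exactly one of them;
- each pair of $F$ inside $K$ is an edge of one of them.

*Case 1: $C$ and $D$ share at least two vertices.* The edges of $C$ outside $D$ form paths with distinct ends on $D$ and no interior vertex on $D$. We only need to show that each contains a support.

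Suppose that such a path $P$ contains none. Its ends divide $D$ into arcs $D_1$ and $D_2$, where the cycle $P\cup D_1$ is odd and $P\cup D_2$ is even. The numbers of interior vertices of $P$ and $D_2$ have the same parity, and $F$ can pair interior vertices of $P$ only with each other.

Replace $D$ and those pairs by the cycle $P\cup D_1$ and a largest matching of the interior of $D_2$. The size does not decrease, so we obtain another optimal odd packing. By Step 2, $D_2$ has no extra edge. Then $C$ contains the even cycle $P\cup D_2$, which is impossible.

*Case 2: $C$ and $D$ share at most one vertex.* Let $P$ be the joining path from $v\in D$ to $w\in C$, where possibly $v=w$.

Suppose first that $G$ has no leaf. Delete an edge of $D$ at $v$. What remains is $C$ with a path attached, on all $n$ vertices. Using $C$ and pairs along the path gives a packing whose size is the largest odd number at most $n$. A Hamiltonian path gives the largest even number at most $n$. This contradicts (3).

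So $G$ has a leaf. The packing $F$ omits some edge of $C$ at $w$. Follow $P$, and then go around $C$ without that edge. This single path has the required properties.

**Step 5. The contradiction.**

Suppose that $F$ misses a vertex, which must lie on one of these paths. On that path, choose a missed vertex and a support as close together as possible. The vertices between them are paired along the path. Shifting these pairs covers the missed vertex and the support, and uncovers the support's leaf. The size is unchanged, contrary to Step 1.

Hence $F$ has size $n$. Open $D$ at the start of one of the paths, and shift pairs in the same way up to the first support. The result has size $n-1$, so it is optimal, and it misses a leaf. This again contradicts Step 1. ∎

### D. Proof of Lemma 3

By Gauss's lemma, it suffices to factor $p_G$ as a polynomial in $z$ and the weights. Its irreducible factors are homogeneous and may be taken monic in $z$. Each contains a weight, because $p_G(0)\ne0$. Every weight of any graph $H$ occurs in $p_H$, as is seen by setting the other weights to zero.

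We first show that each weight occurs in only one factor. For a loop this is clear, since its weight has degree one. For a pair $e=uv$ with weight $a$,
$$\chi_G=\chi_{G-e}-2aW-a^2\chi_{G-u-v},$$
where $W=[\operatorname{adj}(zI-A_{G-e})]_{uv}$. By Jacobi's identity for minors of the adjugate, the discriminant in $a$ is
$$4\bigl(W^2+\chi_{G-e}\chi_{G-u-v}\bigr)=4\chi_{G-u}\chi_{G-v}.$$
If $a$ occurred in two factors, this would be a square. The polynomials $p_{G-u}$ and $p_{G-v}$ are squarefree and prime to $z$, so they would be equal. Then $G-u$ and $G-v$ would have the same edges. Thus $e$ would be the only edge at $u$ or $v$, which is the excluded case.

Suppose now that there are at least two factors. By connectivity, two edges $e,e'$ with a common vertex belong to different factors. Set all other weights to zero. The factor containing $e$ becomes $p_e$ times a power of $z$, as is seen by also setting the weight of $e'$ to zero. The same holds for $e'$. Hence $p_{e\cup e'}=p_ep_{e'}$. The degree of this product exceeds the number of vertices of $e\cup e'$, a contradiction. ∎

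### E. Proof of Theorem 2

We use Jordan's theorem that a primitive permutation group containing a transposition is the full symmetric group [14]. We also need the following lemma.

**Lemma 4.** *Let $H$ be a subgraph of $G$.*

1. *Some subgroup of $\Gamma(G)$ preserves a set of $k(H)$ roots and acts on it as $\Gamma(H)$.*
2. *If $k(H)$ equals the number of vertices of $H$, this subgroup can be chosen to fix every other root.*

*For bipartite $G$, these identifications of roots respect negation.*

*Proof.* Multiplying weights by powers of a new indeterminate $\varepsilon$ does not change the Galois group, since the rescaled weights and $\varepsilon$ are algebraically independent. Passing from $\mathbb K(\varepsilon)$ to $\mathbb K((\varepsilon))$ gives a subgroup.

For 1), multiply the weights outside $H$ by $\varepsilon$. At $\varepsilon=0$, the polynomial $p_G$ becomes $z^{k(G)-k(H)}p_H$. Let $\mathbb L$ be the splitting field of $p_H$ over $\mathbb K$. By Hensel's lemma, each root of $p_H$ lifts uniquely to a root in $\mathbb L[[\varepsilon]]$. The group of $\mathbb L((\varepsilon))$ over $\mathbb K((\varepsilon))$ is $\Gamma(H)$, and it permutes the lifts as it permutes the roots. Uniqueness of the lifts also gives the statement about negation.

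For 2), part 1) allows us to replace $H$ by the induced subgraph on its vertex set $S$. The principal submatrix $A[S]$ is invertible. If $|S|=k(G)$, part 1) finishes the proof.

Otherwise the Schur complement of $A[S]$ is a nonzero symmetric matrix. It therefore has a principal submatrix
$$\Sigma=(\sigma)\quad\text{or}\quad\Sigma=\begin{pmatrix}0&\sigma\\ \sigma&0\end{pmatrix},\qquad 0\ne\sigma\in\mathbb K.$$
Add the corresponding $m\in\{1,2\}$ vertices to $S$, obtaining $S'$. In $A[S']$, multiply their rows and columns by $\varepsilon$. Substitute $z=\varepsilon^2y$ in the characteristic polynomial and divide by $\varepsilon^{2m}$. At $\varepsilon=0$, the result is
$$\det(-A[S])\det(yI-\Sigma).$$
Its roots are simple and lie in $\mathbb K$, so the $m$ new eigenvalues lie in $\mathbb K((\varepsilon))$. They are fixed, while the other eigenvalues are permuted as in 1). Since $A[S']$ is invertible, we can repeat the argument until $|S|=k(G)$. ∎

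*Non-bipartite graphs.* For $k\le2$, Lemma 3 suffices. Let $k\ge3$.

Then $G$ contains a subgraph $H_0$ that is either an odd cycle of length at least three, or a three-vertex path with a loop at one end. To see this, suppose there is no such cycle, so that some vertex $w$ has a loop. A vertex at distance two from $w$ gives the required path. If there is none, $G$ is a star centered at $w$, with loops. The condition $k\ge3$ then forces at least two other vertices, one of them with a loop.

Let $H_0$ have $\ell$ vertices, so that $k(H_0)=\ell$. It has a spanning path, of term rank $\ell-1$. By Lemmas 3 and 4, $\Gamma(H_0)$ is transitive, and the stabilizer of a root is transitive on the other roots. So $\Gamma(H_0)$ is primitive.

Next, $H_0$ has a spanning subgraph consisting of a three-vertex path and disjoint pairs. Its $\ell-1$ nonzero roots are $\pm\sqrt{a^2+b^2}$ and elements of $\mathbb K$. Lemma 4 gives a transposition in $\Gamma(H_0)$, so $\Gamma(H_0)=S_\ell$. By part 2) of that lemma, $\Gamma(H)$ contains a transposition whenever $H\supseteq H_0$.

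Now add the remaining edges one at a time, keeping the graph connected. Each raises the term rank by at most two. Suppose that the group before a step is $S_j$, with $j\ge3$. The new group is transitive by Lemma 3. It has a subgroup acting as $S_j$ on $j$ roots, and the commutator subgroup of this subgroup is the alternating group $A_j$, fixing the at most two remaining roots.

Consider a block system for the new group. Since $A_j$ is primitive, the $j$ roots lie either in one block or in distinct blocks. In the first case the block contains more than half of all roots, hence all of them. In the second case none of these blocks contains a root fixed by $A_j$, so the blocks are singletons. The new group is thus primitive, and Jordan's theorem completes the induction.

*Bipartite graphs.* Put $r=k/2$. The action on the $r$ sets $\{\pm\sigma_i\}$ is $S_r$. This follows by adding edges to a single pair, keeping the graph connected. Each step raises $r$ by at most one, and a transitive subgroup of $S_r$ containing $S_{r-1}$ is $S_r$.

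If $r\ge2$, then $G$ contains a four-vertex path, with weights $a,b,c$. Its polynomial
$$z^4-(a^2+b^2+c^2)z^2+a^2c^2$$
is irreducible and has roots $\pm\sigma$ and $\pm ac/\sigma$. The automorphism $\sigma\mapsto-\sigma$ changes both signs. By Lemma 4 and conjugation, $\Gamma(G)$ contains all even sign changes.

If $k<n$, take a largest matching together with one edge at an unmatched vertex. This subgraph has term rank $k$, and it consists of a three-vertex path and disjoint pairs. It supplies a single sign change.

If $k=n$, then $\prod_i\sigma_i=\pm\det M\in\mathbb K$, where $M$ is the block of $A$ between the two sides. Hence only even numbers of sign changes occur. ∎

### F. Proof of Theorem 3

Let $\mu\in\mathbb R^k$ have nonzero entries, and write
$$\prod_i(z-\mu_i)=z^k+b_1z^{k-1}+\dots+b_k.$$
By Newton's identities, the odd power sums of $\mu$ of positive order less than $g$ vanish if and only if $b_j=0$ for all odd $j<g$. Applying the same identities to the numbers $1/\mu_i$, the equations in (2) with negative exponent hold if and only if $b_{k-j}=0$ for all positive odd $j<h$.

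So $\mu$ satisfies (2) exactly when $b_j=0$ at every position not listed in Theorem 1. This proves (2). By Theorem 1, the map from the weights to the listed coefficients is generically a submersion, hence locally open. This proves the converse.

There are $m=k-d(G)$ equations in (2). If $m=0$, we are done. Otherwise $k\ge3$. No sum $\lambda_i+\lambda_{i'}$ with $i\ne i'$ vanishes identically, since by Theorem 2 all such sums would then vanish, forcing all roots to be zero. Thus the $\lambda_i^2$ are generically distinct.

The Jacobian of (2) has entries $j\lambda_i^{j-1}$, and the exponents $j-1$ are consecutive even integers. Any $m$ of its columns form a Vandermonde matrix in the $\lambda_i^2$, up to nonzero row and column factors. The implicit function theorem gives the last assertion. ∎

### G. Proof of Theorem 4

We first work over the splitting field of $p_G$. An element of $\Gamma(G)$ maps an eigenvector for $\lambda$ to an eigenvector for the image of $\lambda$. Hence $\operatorname{rank}C_{\mathcal T}\Phi_J$ depends only on the orbit of $J$. The $k$ eigenvectors span the column space of $A$, so their restrictions to $\mathcal T$ have rank $\rho(\mathcal T)$ by Proposition 1.

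If $G$ is not bipartite, some $\rho(\mathcal T)$ of these restrictions are independent. By Theorem 2, any $\rho(\mathcal T)$ of them are, which proves 1).

Let $G$ be bipartite. We claim that, for fixed $\mathcal T$, the rank depends only on $|J|$ and $t$. These two numbers determine the orbit of $J$ under all signed permutations, so the claim holds for $k<n$.

For $k=n$, negate all weights at one vertex. This automorphism of $\mathbb K$ conjugates $A$ by a diagonal sign matrix, fixes $p_G$, and negates $\det M$. Any extension to the splitting field preserves the ranks in question and acts on the roots with an odd number of sign changes. Together with $\Gamma(G)$, it generates all signed permutations, which proves the claim.

Write the restricted eigenvectors for $\pm\sigma_i$ as $(u_i,\pm v_i)$, and put $\rho_\nu=\rho(\mathcal T_\nu)$. Since the sets $\{\pm\sigma_i\}$ are permuted arbitrarily, any $\rho_1$ of the $u_i$ form a basis of the span of all the $u_i$. The same holds for any $\rho_2$ of the $v_i$. The expression in 2) is therefore an upper bound.

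Let $s=|J|-t$ be the number of indices occurring in $J$ with both signs. For each such index, replace the two columns by $(u_i,0)$ and $(0,v_i)$, which preserves their span. Replace $x$ of the other columns by $(u_i,0)$, and the rest by $(0,v_i)$. The resulting matrix has rank
$$\min\{s+x,\rho_1\}+\min\{t-x,\rho_2\}.$$
This attains the upper bound when $x$ is the integer in $[0,t-s]$ nearest to $\rho_1-s$.

Each of the last $t-s$ replacement columns is a linear combination of $(u_i,v_i)$ and $(u_i,-v_i)$. By multilinearity of a nonzero minor, some choice of their signs attains the bound. By the claim, every choice does, which proves 2).

It remains to pass to real weights. Take each eigenvector to be a nonzero column of $\operatorname{adj}(\lambda I-A)$. Choose a nonzero entry of each eigenvector and, for each $\mathcal T$ and $J$, a nonzero minor witnessing the rank. These finitely many elements are integral over the polynomial ring of the weights, so their norms are nonzero polynomials. All the ranks are preserved wherever these norms, $c_k$, and the discriminant of $p_G$ are nonzero. ∎
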